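# Independent Change Factors Can Force Exponential Memory in Factored Non-stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored methods for non-stationary reinforcement learning describe a changing environment by separate latent change factors and summarize the past in a small recurrent state. We show that a sparse factored structure does not guarantee that a small state suffices.

Consider $p$ independent binary factors, each flipping with probability $\delta$ per step. For every fixed $\delta\in(0,1/2)$ and all large $p$, we construct a factored non-stationary MDP in which each state dimension depends on at most three factors, each factor affects at most three state dimensions, and every observation of the factors is noisy. Over a horizon exponential in $p$, the optimal average reward is close to 1. Earning any fixed positive average reward takes $2^{\Omega((1-2\delta)^2p)}$ bits of memory, even if the model is known.

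For observations of $O(p)$ bits and horizons $2^{O(p)}$, this exponent is optimal up to an absolute constant. For any $\alpha>0$, a larger constant degree and a small constant $\delta$ raise the bound to $2^{(1-\alpha)p}$, nearly the size of the full posterior table. With constant factors, polynomially many bits suffice under the same sparsity and noise conditions. The lower bounds also hold for Gaussian autoregressive factors.

## 1 Introduction

An agent in a changing environment has to decide what to retain from its past. A common solution is to infer a latent vector that describes the current conditions and to give it to the policy [3]. AdaRL [2] splits this vector into individual change factors, constant within a domain, and connects them to the state through binary masks. Feng et al. [1] let the factors evolve, which gives the Factored Non-stationary MDP (FN-MDP). Their method, FANS-RL, infers the factors with recurrent networks, and in their experiments it needs fewer latent dimensions than unfactored baselines.

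We ask how far this empirical compactness can be turned into a guarantee. We study a case that looks favorable: the model is known, the factors are independent and mix quickly, and each factor touches only a few state dimensions. An agent that ignores the masks can store either all $2^p$ posterior probabilities or a long window of observations. We show that sparse masks improve on these two strategies by at most a constant factor in the worst-case exponent.

The construction combines two effects. Local parity checks let an observer follow which factors have flipped without learning all their values, so old evidence stays useful for an exponentially long time. Other factors act as one-time pads, which reduce a group of local measurements to one weak signal about a global parity. Accumulating these signals requires exponential memory.

Our results are as follows.

- With three factors per state dimension and three state dimensions per factor, $2^{\Omega((1-2\delta)^2p)}$ bits can be necessary over exponentially long horizons. An upper bound matches the order of the exponent for $O(p)$-bit observations and horizons $2^{O(p)}$.
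- With a large constant degree and a small constant flip rate, the lower bound becomes $2^{(1-\alpha)p}$. Both lower bounds extend to Gaussian autoregressive factors.
- In the same regime, polynomially many bits suffice for constant factors in sparse noisy models, and for changing factors when no mechanism depends on more than one of them.

## 2 FN-MDPs with Bounded Memory

**Definition 1.** An *FN-MDP with $p$ factors of flip rate $\delta\in[0,1/2)$* has a finite product state space $\mathcal S$, a finite action space $\mathcal A$, a finite reward set $\mathcal R\subset[0,1]$ and a fixed initial state. The latent vector $\theta_0$ is uniform on $\{0,1\}^p$. At each step, each coordinate flips with probability $\delta$, independently of everything else.

Given the past, the reward $r_t$ and the dimensions of $s_{t+1}$ are drawn independently from time-invariant kernels, called *mechanisms*. Each mechanism depends on $(s_t,a_t)$ and on a subset of the coordinates of $\theta_t$, its *factor parents*.

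Our $\theta_t$ corresponds to $(\theta^s_{t+1},\theta^r_t)$ in [1], and our constructions use only dynamics factors. We write
$$\lambda=1-2\delta,\qquad D=\lceil\log_2(|\mathcal S||\mathcal A||\mathcal R|)\rceil$$
for the one-step autocorrelation of a factor and the number of bits in one step of experience.

**Sparsity and noise.** The model has *degree $\Delta$* if every mechanism has at most $\Delta$ factor parents and every factor is a parent of at most $\Delta$ mechanisms. Edges between observed variables are not counted. The model is *$\nu$-noisy* if every mechanism with a factor parent is binary and always gives each of its two values probability at least $\nu$.

**Definition 2.** A *$B$-bit agent* has a memory $z_t\in\{0,1\}^B$, with $z_0$ fixed. It chooses $a_t$ from $(z_t,s_t)$ and computes $z_{t+1}$ from $(z_t,s_t,a_t,r_t,s_{t+1})$. Both maps may depend arbitrarily on the model, the horizon, the time and an independent random seed of unlimited length.

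Everything that an agent changes during the run counts toward $B$, including recurrent states, weights and replay buffers. Computation is free.

The value of an agent over horizon $H$ is $J=H^{-1}\mathbb E\sum_{t<H}r_t$. We write $J^*$ for the optimal value with unlimited memory, still without access to $\theta_t$. An agent is *$\varepsilon$-optimal* if $J\ge J^*-\varepsilon$.

We first collect upper bounds that follow from standard filtering arguments.

**Proposition 1 (Sufficient memory).** *For $\varepsilon\in(0,1)$, each of the following numbers of bits suffices for an $\varepsilon$-optimal agent.*

1. *If $\delta>0$: $O\big(2^p\log\frac{pH}{\varepsilon\delta}\big)$.*
2. *If $\delta>0$: $D\min\{H,W\}$, where $W=\big\lceil(p+2)(1-\lambda^2)^{-\lceil p/2\rceil}\ln(2pH^2/\varepsilon^2)\big\rceil$.*
3. *If $\delta>0$ and every mechanism has at most one factor parent: $O\big(p\log\frac{pH}{\varepsilon\delta}\big)$.*
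4. *If $\delta=0$ and the model is $\nu$-noisy of degree $\Delta$: $O\big(2^\Delta D\log\frac{DH}{\varepsilon\nu}\big)$.*

**Hard environments.** Call a model *$(k,\alpha,\varepsilon)$-hard* if $D\le 6p$ and, for every $H\ge2^{(1+\alpha)k}$,
$$J^*\ge1-\varepsilon,\qquad\text{while every agent with }B\le2^{(1-\alpha)k}\text{ has }J\le\varepsilon .$$

**Proposition 2 (Exponential memory at degree three).** *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1/2)$ and $\alpha,\varepsilon\in(0,1)$. There is $\nu>0$ such that, for all large $p$, some $\nu$-noisy FN-MDP of degree 3 with $p$ factors of flip rate $\delta$ is $(k,\alpha,\varepsilon)$-hard, where $c\lambda^2p\le k\le p$.*

**Proposition 3 (Nearly the full posterior table).** *For every $\alpha\in(0,1)$ there are $\Delta$ and $\delta_0>0$ with the following property. Let $\delta\in(0,\delta_0]$ and $\varepsilon\in(0,1)$. There is $\nu>0$ such that, for all large $p$, some $\nu$-noisy FN-MDP of degree $\Delta$ with $p$ factors of flip rate $\delta$ is $(k,\alpha,\varepsilon)$-hard, where $(1-\alpha)p\le k\le p$.*

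Since the factors in [1] are real-valued, we also give a continuous version.

**Proposition 4 (Gaussian factors).** *Propositions 2 and 3 remain true when the factors are independent, stationary, centered Gaussian AR(1) processes with coefficient $\varphi\in(0,1)$, and $\delta$ denotes $\arccos(\varphi)/\pi$.*

All proofs are in Appendix A. We next describe the hard environment and an agent that solves it.

## 3 Constructing the Generative Process

Bit vectors are added modulo 2, and $|\cdot|$ denotes Hamming weight. The construction has two versions, (a) for Proposition 2 and (b) for Proposition 3.

**Base matrix.** Let $K=6$ in version (a) and $K=\lceil7/\alpha\rceil$ in version (b). Put $\beta=1/(1100K^2)$, and let $n$ be a large multiple of $K$. Lemma 1 gives a binary $(5n/K)\times n$ matrix $A_0$, with at most 5 ones per column and $K$ per row, such that
$$|A_0e|\ge|e|\qquad\text{whenever }|e|\le\beta n. \tag{1}$$
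Let $k=\dim\ker A_0$, so that $(1-5/K)n\le k\le n$. Fix a set $I$ of $k$ coordinates such that restriction to $I$ is a bijection from $\ker A_0$ to $\{0,1\}^k$.

**Check matrix.** In version (b), let $A=A_0$ and $\ell=1$, and assume $\delta\le\delta_0:=8^{-4/\beta}$.

In version (a), we obtain $A$ from $A_0$ in two steps.

1. Replace each row $X_1+\dots+X_6$, with absent terms omitted, by four rows that use three new variables:
$$X_1+X_2+X'_1,\qquad X'_1+X_3+X'_2,\qquad X'_2+X_4+X'_3,\qquad X'_3+X_5+X_6 .$$
2. Replace every variable, old or new, by $\ell=\lceil17/(\beta\lambda^2)\rceil$ copies. Add a *path row* for the sum of each two consecutive copies. Assign the at most five occurrences of the variable to distinct copies, never using the first copy.

In both versions, let $N$ be the number of columns of $A$. For $y\in\{0,1\}^N$, let $y^\circ\in\{0,1\}^n$ list the first copies of the original variables, and let $y_I$ be the restriction of $y^\circ$ to $I$. In version (b), $y^\circ=y$. Lemma 2 gives a matrix $R$ with at most five ones per column such that $RAy=A_0y^\circ$.

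**Parameters.** Set
$$\zeta=\alpha/8,\qquad T=2^k,\qquad \rho=2^{-(1/2-\zeta)k},\qquad \tau=\lceil 2k/\log_2(1/\lambda)\rceil .$$
The *reading times* are $t_j=j\tau$ for $1\le j\le T$, and the *test time* is $t^*=T\tau+1$.

Let $\mathsf h$ be the binary entropy in bits. Choose constants $\xi>0$ and then $\nu\in(0,1/10]$ such that
$$\xi\le\beta/44,\qquad 20\xi\le\lambda/16,\qquad \mathsf h(10\xi)\le\zeta/2,\qquad 2^{4\ell}\nu^{\xi/12}\le1/4 . \tag{2}$$
Neither depends on $n$. Put $w=\xi k$.

**Change factors.** Partition $I$ into groups $G_1,\dots,G_L$. In version (a) these are singletons. In version (b) there are $L=\lceil k/K\rceil$ groups of size at most $K$.

The factors are a vector $y_t\in\{0,1\}^N$ and $L-1$ *pads* $u_{1,t},\dots,u_{L-1,t}$. By convention $u_{0,t}=u_{L,t}=0$. Any remaining factors have no children. All factors evolve as in Definition 1. In particular, nothing constrains $y_t$ to satisfy the checks.

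**States and actions.** An action is a vector in $\{0,1\}^k$. The state starts at zero and has the following parts. All noise bits and coins are independent.

- A *clock* counts up to $t^*+2$ and stops there.
- The *query* $x_t\in\{0,1\}^k$, which is part of $s_t$, is redrawn uniformly at every step.
- The *checks* in $s_{t+1}$ form the vector $q_t$, obtained by flipping each bit of $Ay_t$ with probability $\nu$.
- The $L$ *links* in $s_{t+1}$ are fair coins unless $t$ is a reading time. At a reading time, link $i$ equals
$$\langle x_{G_i,t},\,y_{G_i,t}\rangle+u_{i-1,t}+u_{i,t},$$
flipped with probability $(1-\rho^{1/L})/2$.
- The $k$ *test bits* in $s_{t+1}$ are fair coins unless $t=t^*$. At that time they equal $a_t+y_{I,t}$, with each bit flipped with probability $1/4$.
- The *score* becomes 1 at time $t^*+2$ if the test bits in $s_{t^*+1}$ have weight at most $(1/2-\lambda/8)k$. In this case the agent *passes*. The score changes at no other time.

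The reward is the score. The mechanisms are time-invariant, because they read the time from the clock.

**What a reading reveals.** Let $o_j$ be the sum of the links at reading $j$. The pads cancel, so
$$(-1)^{o_j}=(-1)^{\langle x_{t_j},\,y_{I,t_j}\rangle}E_j , \tag{3}$$
where the $E_j$ are independent signs of mean $\rho$, determined by the link noise. The pads are almost fresh at each reading, so the links reveal essentially nothing beyond their sum.

## 4 Tracking and Voting with Unlimited Memory

Write $\sigma=y_{I,0}$ and $e_t=y_t+y_0$, so that $y_{I,t}=\sigma+e_{I,t}$. The checks carry no information about $\sigma$, but they determine $e_t^\circ$ approximately. This lets an agent turn each reading into a vote on $\sigma$.

**Algorithm 1.**

1. Set $\hat e_0=0\in\{0,1\}^n$.
2. For $t=1,\dots,T\tau$, do the following.
   - For each original variable, take the lighter of the two flip patterns of its copies that agree with its path rows in $q_t+q_{t-1}$. Let $\hat f_t\in\{0,1\}^n$ list the first entries of these patterns. In version (b), $\hat f_t=0$.
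   - Choose $\hat e_t$ satisfying (4), or set $\hat e_t=0$ if there is no such vector:
$$|\hat e_t+\hat e_{t-1}+\hat f_t|\le\beta n/2,\qquad |A_0\hat e_t+R(q_t+q_0)|\le5w. \tag{4}$$
3. Choose $\hat\sigma\in\{0,1\}^k$ maximizing
$$\mathrm{vote}(v)=\sum_{j=1}^T(-1)^{\,o_j+\langle x_{t_j},\,v+\hat e_{I,t_j}\rangle}.$$
4. At time $t^*$, play $\hat\sigma+\hat e_{I,t^*-1}$.

Ties are broken by a fixed rule, and all other actions are arbitrary. Step 2 carries only $O(p)$ bits from one step to the next. Step 3 keeps $2^k$ counters, and the lower bound shows that this cost is nearly unavoidable.

## 5 Comparison of the Bounds

Take $H=4^p$ and $D\le6p$, and fix $\delta$. The table gives the worst-case memory of a $1/2$-optimal agent as $p\to\infty$.

| Change factors | Masks | Bits of memory |
|---|---|---|
| Constant | Bounded degree, $\nu$-noisy for fixed $\nu$ | $O(p^2)$ |
| $0<\delta<1/2$ | At most one factor per mechanism | $O(p^2)$ |
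| $0<\delta<1/2$ | Degree 3 | Between $2^{c\lambda^2p/2}$ and $2^{(4\lambda^2/3+o(1))p}$ |
| $0<\delta<1/2$ | Arbitrary | The same two bounds |
| $0<\delta\le\delta_0(\alpha)$ | Degree $\Delta(\alpha)$ | Between $2^{(1-2\alpha)p}$ and $2^{(1+o(1))p}$ |

The lower bounds are Propositions 2 and 3 with $\varepsilon=1/5$, taking $\alpha=1/2$ in Proposition 2. The upper bounds follow from Proposition 1 and the inequality
$$\min\Big\{1,\tfrac12\log_2\tfrac1{1-\lambda^2}\Big\}\le\tfrac43\lambda^2 .$$
This holds by convexity for $\lambda^2\le3/4$ and is immediate otherwise.

**Dependence on the horizon.** A long horizon is necessary for any such lower bound, since $DH$ bits store the whole history. At $H=\lceil2^{(1+\alpha)k}\rceil$, our environments have $O(\log H)$ factors and require more than $H^{1-2\alpha}$ bits. The whole history takes $O(H\log H)$ bits, so little compression is possible.

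**Consequences for latent representations.** In these environments, a recurrent state of polynomial width and polynomial precision has value tending to zero, however it was trained. This includes states that hold a mean and a variance for each factor. The oracle needs only $p$ bits to describe the current conditions. The cost lies in retaining the evidence needed to infer those bits.

## 6 Related Work

**Filtering with factored latent states.** Our latent process is that of a factorial hidden Markov model [4]. Boyen and Koller [5] bound the error of factored filters through mixing and projection error, and McAllester and Singh [6] apply such bounds to control. Our proof of Proposition 1 follows these arguments. Rimella and Whiteley [7] obtain dimension-free local error bounds for factorial models under quantitative conditions on the transitions and likelihoods. Proposition 2 shows that bounded degree and probabilities bounded away from zero are not enough for small-memory control, whatever filter is used.

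The closest precedent is due to Rebeschini and van Handel [8]. They use a symmetry to show that an infinite-dimensional filter can fail to forget, even when the hidden process mixes and the observations are local and noisy. Failure to forget does not by itself require a large memory, because the retained information may be a single bit. We show that it can be exponentially large.

**Memory in partially observed control.** Short windows suffice under filter stability or observability assumptions [10, 11]. They also suffice for predicting the next observation of a hidden Markov model on average over time [9]. Our examples are consistent with this, since their return depends on a single decision.

Recent work derives memory requirements from beliefs or latent domains that call for different actions [12, 13], and studies the cost of factorized inference [14]. We are not aware of an earlier exponential lower bound, in bits, for independent factors with a constant flip rate and sparse noisy observations.

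**Memory–sample trade-offs.** Raz [15] proved that learning parities quickly requires large memory. For $k$-bit parities with bias $\rho$, Garg et al. [16] show that $\Omega(k^2/\rho)$ bits or exponentially many samples are needed. Dagan and Shamir [17] give trade-offs for detecting very weak correlations. We need a bound close to $\rho^{-2}$ when the number of samples is also close to $\rho^{-2}$. Lemma 5 proves it directly, by a chi-square calculation of the kind used in communication-constrained inference [18].

**Codes and masking.** Storing information in unreliable bits with sparse checks goes back to Taylor [19]. We use the expander codes of Sipser and Spielman [20] and the tolerance to erroneous checks exploited by Spielman [21]. Recording errors instead of correcting them is familiar from quantum fault tolerance [22]. The telescoping pads are a standard randomized encoding of parity [23, 24]. Our contribution is to realize these devices with uncontrolled independent factors and to derive the memory bounds from them.

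## 7 Conclusions, Limitations and Future Work

Independence, fast mixing and sparse masks do not guarantee a compact recurrent state. For binary factors, $O(p)$-bit observations and horizon $4^p$, the worst-case memory is $2^{\Theta(\lambda^2p)}$, whether the degree is three or unrestricted. Allowing the factors to change therefore turns a polynomial requirement into an exponential one. A compactness guarantee for FN-MDPs needs further assumptions, such as observability.

Our environments are worst-case constructions, and they do not contradict the experiments in [1]. They have long horizons and a small constant noise level, and one action determines the return. We have not optimized $c$. The exact exponent for fixed $\delta$ remains open, as does the case of two factor parents per mechanism.

## Appendix A: Proofs and Background

### A.1 Preliminaries

We write $\mathrm{TV}$ for total variation distance and $\chi_v(x)=(-1)^{\langle v,x\rangle}$. Relative entropy and mutual information are in nats. The notation $o(1)$ refers to $n\to\infty$ with $\delta$ and $\alpha$ fixed. In both versions $n/6\le k\le n$, $N\le4\ell n$ and $\tau=O(n)$.

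Besides standard inequalities, we use one published result, and only for Proposition 1. If every two rows of a stochastic matrix have total variation distance at most $1-\omega$, then applying the matrix to two distributions multiplies their relative entropy by at most $1-\omega$ [25].

The factors are independent of all mechanism noise and of the agent's seed. Beyond this, the analysis of the construction uses only three facts about them.

- **(F1)** For each fixed $t$, the coordinates of $y_t+y_{t-1}$ are independent Bernoulli($\delta$) bits.
- **(F2)** The vector $y_0$ is uniform and independent of $(e_t)_{t\ge0}$.
- **(F3)** The pads are independent of $(y_t)_{t\ge0}$. Their values at all reading times are jointly within $o(1)$ in total variation of independent fair bits.

Facts (F1) and (F2) follow from Definition 1. For (F3), view each factor as being resampled uniformly with probability $1-\lambda$ per step. The probability that some pad is not resampled between two consecutive readings is at most $TL\lambda^\tau\le k2^{-k}$.

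### A.2 The check matrices

**Lemma 1.** *If $K\ge6$ divides $n$, there is a binary $(5n/K)\times n$ matrix with at most 5 ones per column and $K$ per row that satisfies (1).*

*Proof.* We give the usual random construction. Take $n$ left vertices with 5 sockets each and $5n/K$ right vertices with $K$ sockets each. Match the sockets uniformly at random.

Fix $j\le\beta n$ left vertices and expose their $5j$ edges in turn. Each edge lands on a previously hit right vertex with conditional probability at most $5jK/(5n-5j)\le2jK/n$. Having fewer than $3j$ neighbors requires at least $2j$ such repeats. The probability that this happens for some set is at most
$$\sum_{1\le j\le\beta n}\Big(\frac{\mathrm e n}{j}\Big)^j2^{5j}\Big(\frac{2jK}{n}\Big)^{2j}\le\sum_{j\ge1}(128\,\mathrm eK^2\beta)^j\le\sum_{j\ge1}3^{-j}<1 .$$

Fix a matching for which it does not happen, and let $A_0$ be its adjacency matrix modulo 2. When $5j$ edges reach at least $3j$ vertices, at least $j$ vertices receive exactly one edge. This gives (1). ∎

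**Lemma 2.** *The matrix $A$ has at most $N$ rows, and $y\mapsto y_I$ is a bijection from $\ker A$ to $\{0,1\}^k$. There is a matrix $R$ with at most five ones per column such that $RAy=A_0y^\circ$ for all $y$. In version (a), all rows and columns of $A$ have at most three ones, and the column of each first copy has exactly one.*

*Proof.* In version (b), take $R$ to be the identity.

In version (a), there are $7n/2$ variables after step 1. Hence $N=7n\ell/2$, and the number of rows is $10n/3+7n(\ell-1)/2\le N$. A copy lies in at most two path rows and one other row. A first copy lies only in one path row.

A vector $y$ is in $\ker A$ exactly when the copies of each variable agree, the new variables equal the corresponding partial sums, and $A_0y^\circ=0$. So $y\mapsto y^\circ$ is a bijection between the two kernels, and the claim about $I$ follows.

To express a row of $A_0y^\circ$, add the four rows that replaced it. For each of its new variables, add the path rows between the two copies used. For each of its original variables, add the path rows between the copy used and the first copy. This defines $R$, and each row of $A$ is used for at most five rows of $A_0$. ∎

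### A.3 Algorithm 1 passes

**Lemma 3.** *With probability $1-o(1)$, we have $|\hat e_t+e_t^\circ|\le10w$ for all $t\le T\tau$.*

*Proof.* Call an original variable *heavy* at step $t$ if at least half of its $\ell$ copies flip. By (F1), the variables are heavy independently, each with probability at most $8^{-4/\beta}$. In version (a), this follows from Hoeffding's bound $\exp(-\ell\lambda^2/2)\le\exp(-8.5/\beta)$. In version (b), it is the assumption on $\delta$. So more than $\beta n/4$ variables are heavy with probability at most $2^n8^{-n}=4^{-n}$.

By (2), the probability that $q_t$ has more than $w/2$ errors is at most
$$2^N\nu^{w/2}\le\big(2^{4\ell}\nu^{\xi/12}\big)^n\le4^{-n}.$$
There are $O(n2^n)$ steps. With probability $1-o(1)$, neither event occurs at any step, and we assume this from now on.

The vector $q_t+q_{t-1}$ differs from $A(y_t+y_{t-1})$ in at most $w$ places. An entry of $\hat f_t$ is correct if its variable is not heavy and its path rows are correct. Therefore
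$$|\hat f_t+e_t^\circ+e_{t-1}^\circ|\le\beta n/4+w.$$
Similarly, $q_t+q_0$ differs from $Ae_t$ in at most $w$ places, so Lemma 2 gives
$$|A_0e_t^\circ+R(q_t+q_0)|\le5w .$$

The claim holds at $t=0$. Suppose it holds at $t-1$. Then
$$|e_t^\circ+\hat e_{t-1}+\hat f_t|\le11w+\beta n/4\le\beta n/2 .$$
Thus $e_t^\circ$ satisfies (4), so the chosen $\hat e_t$ does too. It follows that $|\hat e_t+e_t^\circ|\le\beta n$ and $|A_0(\hat e_t+e_t^\circ)|\le10w$. Now (1) proves the claim at $t$. ∎

**Lemma 4.** *Algorithm 1 passes with probability $1-o(1)$.*

*Proof.* Condition on the factors and the check noise, and suppose that the conclusion of Lemma 3 holds. The residuals $\tilde e_j=\hat e_{I,t_j}+e_{I,t_j}$ are then fixed and have weight at most $10w$. The queries and the link noise remain independent.

By (3), the terms of $\mathrm{vote}(v)$ are the independent signs $E_j\,\chi_{v+\sigma+\tilde e_j}(x_{t_j})$. The $j$-th term has mean $\rho$ if $v=\sigma+\tilde e_j$, and mean zero otherwise.

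The Hamming ball of radius $10w$ around $\sigma$ has at most $2^{\mathsf h(10\xi)k}\le2^{\zeta k/2}$ points. Hence some point in the ball has expected vote at least $T\rho2^{-\zeta k/2}$. Every point outside it has expected vote zero.

Since $T\rho^2=2^{2\zeta k}$, Hoeffding's inequality shows that every vote is within less than $\frac12T\rho2^{-\zeta k/2}$ of its mean, except with probability at most
$$2^{k+1}\exp(-2^{\zeta k}/8)=o(1).$$
In that case $|\hat\sigma+\sigma|\le10w$, and so
$$|a_{t^*}+y_{I,t^*-1}|\le20w\le\lambda k/16 .$$

Now remove the conditioning. The test vector is $a_{t^*}+y_{I,t^*-1}$ plus a second vector, the sum of the last flips and the test noise. By (F1), the second vector has independent Bernoulli$(1/2-\lambda/4)$ entries. Its weight is at most $(1/2-3\lambda/16)k$ with probability $1-o(1)$. When both bounds hold, the test vector has weight at most $(1/2-\lambda/8)k$. ∎

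### A.4 Agents with bounded memory fail

**Lemma 5.** *Fix $x_1,\dots,x_T\in\{0,1\}^k$, with no value occurring more than $\mu$ times, and fix $\rho\in(0,1)$. Let $\sigma$ be uniform on $\{0,1\}^k$. Under $P$, given $\sigma$, let $U_1,\dots,U_T$ be independent signs with means $\rho\chi_\sigma(x_j)$. Under $Q$, let them be independent fair signs, independent of $\sigma$.*

*A deterministic algorithm reads the signs once, in order, with $B'$ bits of memory and update maps that may depend on $j$. Suppose that $m$ divides $T$ and $T\rho^2\le m$. Then the laws of the pair ($\sigma$, final memory) under $P$ and $Q$ are within $2\Gamma^{1/3}$ in total variation, where*
$$\Gamma=4m\mu\rho^2B'+2(T\rho^2)^2/m .$$

*Proof.* Split the stream into $m$ blocks of equal length, and put $\gamma=T\rho^2/m\le1$. Let $M_i$ be the memory after block $i$.

*One block.* Fix $i$ and a value $z$ of $M_{i-1}$. In this step, $j$ ranges over block $i$ and expectations are over fair signs in that block. The likelihood ratio of the block is
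$$\Lambda_\sigma=\prod_j\big(1+\rho\chi_\sigma(x_j)U_j\big)=1+\rho\sum_j\chi_\sigma(x_j)U_j+\Lambda_\sigma^{\ge2},$$
where the last term collects the monomials of degree at least two. Distinct monomials are orthogonal, so
$$\mathbb E(\Lambda_\sigma^{\ge2})^2=(1+\rho^2)^{T/m}-1-\gamma\le\gamma^2 .$$

Let $\kappa_i(\sigma,z)=\mathbb E\big(\mathbb E[\Lambda_\sigma\mid M_i]-1\big)^2$. This is the chi-square divergence between the two transition laws from $z$ to $M_i$. With $\bar U_j=\mathbb E[U_j\mid M_i]$, Jensen's inequality gives
$$\kappa_i(\sigma,z)\le2\rho^2\,\mathbb E\Big(\sum_j\chi_\sigma(x_j)\bar U_j\Big)^2+2\gamma^2 .$$

The variables $\bar U_j$ do not depend on $\sigma$. By orthogonality of the characters and Cauchy–Schwarz,
$$2^{-k}\sum_\sigma\Big(\sum_j\chi_\sigma(x_j)\bar U_j\Big)^2=\sum_x\Big(\sum_{j:\,x_j=x}\bar U_j\Big)^2\le\mu\sum_j\bar U_j^2 .$$

Pinsker's inequality gives $\mathbb E\bar U_j^2\le2\,\mathrm I(U_j;M_i)$. Since the signs are independent, $\sum_j\mathrm I(U_j;M_i)$ is at most the entropy of $M_i$, which is at most $B'$. Therefore, for every $z$,
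$$2^{-k}\sum_\sigma\kappa_i(\sigma,z)\le4\mu\rho^2B'+2\gamma^2=\Gamma/m . \tag{5}$$

*Combining the blocks.* We now view $P$ and $Q$ as laws of $(\sigma,M_1,\dots,M_m)$, and write $\kappa_i=\kappa_i(\sigma,M_{i-1})$. Under $Q$ the memories are independent of $\sigma$, so (5) gives $\mathbb E_Q\sum_i\kappa_i\le\Gamma$.

We may assume $\Gamma\le1$. Put $\eta=\Gamma^{2/3}$ and $\mathcal G=\{\sum_i\kappa_i\le\eta\}$. Markov's inequality gives $Q(\mathcal G^c)\le\Gamma^{1/3}$.

Define a third law $P'$, again with $\sigma$ uniform. In block $i$ it uses the transition of $P$ if $\kappa_1+\dots+\kappa_i\le\eta$, and that of $Q$ otherwise. This condition is determined before the block starts. Let $\kappa_i'=\kappa_i$ in the first case and $\kappa_i'=0$ in the second, so that $\sum_i\kappa'_i\le\eta$ always.

Let $Y_i$ be the likelihood ratio of $P'$ to $Q$ after $i$ blocks. Then $Y_i^2/\prod_{j\le i}(1+\kappa'_j)$ is a $Q$-martingale of mean 1. Hence $\mathbb E_QY_m^2\le\exp(\eta)$, and
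$$\mathrm{TV}(P',Q)\le\tfrac12\sqrt{\exp(\eta)-1}\le\Gamma^{1/3}.$$

The laws $P$ and $P'$ agree on all outcomes in $\mathcal G$. So for every event $\mathcal E$,
$$P(\mathcal E)\le P'(\mathcal E\cup\mathcal G^c)\le Q(\mathcal E)+2\Gamma^{1/3}.\qquad∎$$

**Lemma 6.** *Every agent with $B\le2^{(1-\alpha)k}$ passes with probability $o(1)$, uniformly over agents.*

*Proof.* By (F3), we may replace the pads at the reading times by independent fair bits. This changes the probability of passing by $o(1)$.

*Side information.* Let $Z$ consist of:

- the vector $Ay_0$ and all $e_t$ for $t\le t^*$;
- all queries and all check noise;
- the coins output by links and test bits at their inactive times;
- the first $L-1$ links of each reading;
- the agent's seed.

For fixed values of the other randomness, the first $L-1$ links of a reading are a bijective function of its $L-1$ pads. They are therefore uniform and independent of that randomness, including the link noise.

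By Lemma 2, $y\mapsto y_I$ is a bijection on every coset of $\ker A$. With (F2), this shows that $\sigma$ is uniform and independent of $Z$.

Define
$$U_j=(-1)^{o_j+\langle x_{t_j},\,e_{I,t_j}\rangle}=E_j\,\chi_\sigma(x_{t_j}).$$
Given $(Z,\sigma)$, these signs are independent with means $\rho\chi_\sigma(x_{t_j})$.

*Reduction to a stream.* Fix $Z$. Before $t^*$, actions have no effect and all rewards are zero. The checks are determined by $Z$, because $Ay_t=Ay_0+Ae_t$. So the state $s_{t_j+1}$ is a function of $U_j$, and all other states up to time $t^*$ are fixed.

It follows that the pair $(z_{t_j+1},U_j)$ is a function of the preceding pair and of $U_j$. These pairs are the memories of a deterministic one-pass algorithm with $B'=B+1$ bits. The last pair determines $a_{t^*}$.

*Applying Lemma 5.* The probability that some query value occurs at least $k$ times among the $T=2^k$ readings is at most $2^k/k!=o(1)$. For every other $Z$, apply Lemma 5 with $\mu=k$ and $m=2^{\lceil5\zeta k\rceil}$. This $m$ divides $T$ and is at least $T\rho^2=2^{2\zeta k}$. Since $B'\le2\cdot2^{(1-8\zeta)k}$,
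$$\Gamma\le(16k+2)\,2^{-\zeta k}=o(1).$$

Under $Q$, the action $a_{t^*}$ is independent of $\sigma$. The test vector is $a_{t^*}+\sigma+e_{I,t^*}$ plus independent noise, so it is uniform. By Hoeffding's inequality, it passes with probability at most $\exp(-\lambda^2k/32)$. Under $P$, this probability is larger by at most $2\Gamma^{1/3}$. ∎

### A.5 Proofs of the propositions

**Proof of Proposition 1.** Let $b_t$ be the posterior of $\theta_t$ given the history up to $s_t$. For every agent, $b_{t+1}$ is obtained from $b_t$ by multiplying by the likelihood of $(r_t,s_{t+1})$, applying the flip kernel and normalizing.

Let $Q_t^*(s,b,a)$ be the optimal action value for the remaining part of $H^{-1}\sum_t r_t$. As a function of $b$, it is a maximum of linear functions with coefficients in $[0,1]$. It is therefore 1-Lipschitz in total variation. By the Bellman equations, an agent that maximizes $Q_t^*(s_t,\hat b_t,\cdot)$ for an estimate $\hat b_t$ satisfies
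$$J^*-J=\sum_{t<H}\mathbb E\big[\max_aQ_t^*(s_t,b_t,a)-Q_t^*(s_t,b_t,a_t)\big]\le2\sum_{t<H}\mathbb E\,\mathrm{TV}(b_t,\hat b_t).$$
It suffices to make each expected distance at most $\varepsilon/(2H)$. Put $\eta=\varepsilon/(4H^2)$.

*Part 1.* Update the stored vector as a posterior, and then round the logarithm of each entry to a multiple of $\eta$. Before rounding, all entries lie in $[\delta^p,1]$, which gives the stated number of bits.

Nonnegative linear maps preserve entrywise ratio bounds. By induction, the stored vector is within a factor $\exp(\pm H\eta)$ of a scalar multiple of $b_t$ for every $t<H$. Its normalization is therefore within $2H\eta=\varepsilon/(2H)$ of $b_t$.

*Part 2.* Store the last $\min\{H,W\}$ steps. For $t\le W$ this determines $b_t$ exactly. For $t>W$, let $\hat b_t$ be the filter started from the uniform distribution at time $t-W$. The relative entropy of the true filter with respect to this one is initially at most $p$. By the chain rule, conditioning on an observation does not increase it in expectation.

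Let $j=\lceil p/2\rceil$. The distance between two rows of the flip kernel is at most the corresponding distance for two complementary strings of length $2j$. Each of the $\binom{2j}{j}$ strings halfway between these has probability $(\delta(1-\delta))^j$ from both. So the contraction result in A.1 applies with
$$\omega=\binom{2j}{j}\big(\delta(1-\delta)\big)^j\ge\frac{(1-\lambda^2)^j}{p+2}.$$
Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(b_t,\hat b_t)\le\sqrt{p\exp(-\omega W)/2}\le\varepsilon/(2H)$.

*Part 3.* The likelihood is a product over the factors, so $b_t$ is a product distribution. Apply Part 1 to each marginal, with precision $\eta/p$.

*Part 4.* At most $D$ mechanisms have factor parents. For each of them, and each of the at most $2^\Delta$ values of its factor parents, store the running log-likelihood. Round every increment to a multiple of $\eta/D$. The increments lie in $[\ln\nu,0]$, which gives the stated number of bits. The total log-likelihood of every $\theta$ is known to within $H\eta$, and we conclude as in Part 1. ∎

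**Proof of Propositions 2 and 3.**

*Number of factors.* The construction uses $N+L-1$ factors.

In version (a), this is at most $64n/(\beta\lambda^2)$. Take the largest multiple $n$ of 6 for which this bound is at most $p$. For large $p$ we get $k\ge n/6\ge c\lambda^2p$, with $c=\beta/400$. The constant is absolute, because $K=6$.

In version (b), the number of factors is at most $n(1+1/K)$. Take the largest multiple $n$ of $K$ for which this is at most $p$. Then $k\ge(1-6/K)p-K\ge(1-\alpha)p$ for large $p$.

*Degree.* In version (a), checks and links have at most three factor parents, and test bits have one. A factor in $I$ is a parent of one check, one link and one test bit. Every other coordinate of $y$ is a parent of at most three checks, and a pad is a parent of two links. So the degree is 3.

In version (b), a mechanism has at most $K+2$ factor parents and a factor has at most 7 children. So we may take $\Delta=K+2$.

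*Noise and size.* Since $L\le k$ and $\zeta<1/8$, the link noise is at least $(1-2^{-3/8})/2>1/10$. Hence the model is $\nu$-noisy. The checks and links take at most $p+1$ bits together. The query, the test bits, the action and the clock take $4k+O(\log p)$ bits. So $D\le6p$ for large $p$.

*Values.* The value of an agent is its probability of passing, multiplied by $1-(t^*+2)/H$. For $H\ge2^{(1+\alpha)k}$, this multiplier is $1-o(1)$ uniformly in $H$. Lemma 4 gives $J^*\ge1-\varepsilon$ for large $p$. Lemma 6 gives $J\le\varepsilon$ for all agents with $B\le2^{(1-\alpha)k}$. ∎

**Proof of Proposition 4.** Use the same construction, letting the mechanisms read the signs of the factors, and take $\tau=\lceil2k/\log_2(1/\varphi)\rceil$. It remains to verify (F1)–(F3) for the sign bits.

Two jointly Gaussian centered variables with correlation $\varphi$ have different signs with probability $\arccos(\varphi)/\pi$. Independence of the factors then gives (F1).

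Negating the whole path of one factor preserves its law and its sign changes, and reverses its initial sign. This gives (F2).

By the chain rule, the relative entropy of the Gaussian pad values at the reading times, with respect to the product of their marginals, is
$$-\tfrac12(T-1)(L-1)\ln(1-\varphi^{2\tau})=o(1).$$
Pinsker's inequality gives (F3). The proofs of Lemmas 3, 4 and 6 therefore apply unchanged. ∎
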